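# A short proof of global convergence for a derivative-free inexact restoration filter algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the global convergence theorems of Ferreira, Karas, Sachine and Sobral for their derivative-free inexact restoration filter algorithm. We assume that the problem functions are continuously differentiable, that the iterates form a bounded infinite sequence, and that the models have bounded Hessians and first-order accurate gradients. Then, for both the flat and the slanting filter, the objective values converge, a feasible accumulation point exists, and every feasible accumulation point is stationary in the projected-gradient sense used by those authors. For the slanting filter, all accumulation points are feasible, hence stationary. The proof exhibits a region that no permanent filter entry ever forbids, so that it suffices to examine trust-region radii of one fixed size. It needs no efficiency condition on the step, Lipschitz gradient or constraint qualification.

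**Keywords:** *Derivative-free optimization; inexact restoration; filter methods; global convergence*

**AMS Subject Classification:** 49M37; 65K05; 90C30; 90C56

## 1 Introduction

This note concerns the convergence theory of a method for the constrained problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c_{\mathcal E}(x)=0\\
& c_{\mathcal I}(x)\le 0,
\end{array}
\tag{1}
$$

in which $f$ and the finitely many $c_i$, $i\in\mathcal E\cup\mathcal I$, are continuously differentiable on $\mathbb R^n$, but $\nabla f$ cannot be evaluated.

Inexact restoration methods [9] alternate between a step that lowers an infeasibility measure $h$ and a step that lowers $f$. Filters judge such steps by comparing pairs $(f,h)$. The flat filter is due to Fletcher and Leyffer [5], and the slanting filter to Chin and Fletcher [1].

Gonzaga, Karas and Vanti [7] combined the two techniques. They obtained one stationary accumulation point and, after enlarging the filter, stationarity of all accumulation points. Karas, Oening and Ribeiro [8] reached the latter conclusion with the slanting filter. Ribeiro, Karas and Gonzaga [12] and Periçaro, Ribeiro and Karas [11] derived a stationary accumulation point from an *efficiency condition*: near a nonstationary feasible point, the decrease of $f$ is bounded below in terms of the current filter.

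Derivative-free versions were proposed by Echebest, Schuverdt and Vignau [2] and by Ferreira, Karas, Sachine and Sobral [3]. The main result of [3] consists of its Theorems 3.11 and 3.12: some accumulation point is stationary for either filter, and all are for the slanting filter. Its proof passes through nine auxiliary statements, including a four-case estimate of the decrease by the square root of a "filter slack". It then invokes the convergence theorems of [11] and [8].

We prove this result directly, from three lemmas. The idea is to look at the filter of the whole run at once. The objective values converge to some $f^*$, and we show that, for a fixed $M$ and some arbitrarily small values of $t>0$, no permanent filter entry ever forbids a point with

$$f<f^*-Mt\qquad\text{and}\qquad h\le t .$$

Close to a nonstationary feasible accumulation point, a trial step whose radius is a suitable multiple of $t$ lands in this region. The objective then falls below $f^*-t$ infinitely often, which is impossible. Since $t$ does not depend on the iteration, we never estimate the decrease in terms of the current filter, nor add up decreases over consecutive iterations.

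Several ingredients are not new. That $h$ tends to zero along the filter entries is standard [1, 4]. Proving convergence of the objective values from the geometric decay of $h$ while $f$ rises is, as I recall, an idea of [7] that is also used in [8]; Lemma 3.1 is a compact version of it. The use of an interval of acceptable radii that halving cannot skip is familiar from [6]. The part I have not seen elsewhere is Lemma 3.2 and its use in place of the efficiency condition. No result from these papers is assumed in the proofs.

Section 2 recalls the algorithm and lists the hypotheses. Section 3 contains the whole proof, and Section 4 has closing comments.

## 2 The algorithm

The method in this section is Algorithm 1 of [3], unchanged. Its iterates are $x^k$, and our first two hypotheses are the following.

**H1** *The functions $f$ and $c_i$, $i\in\mathcal E\cup\mathcal I$, are of class $C^1$ on $\mathbb R^n$.*

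**H2** *The sequence $(x^k)$ is bounded.*

Put $c_i^+=c_i$ for $i\in\mathcal E$ and $c_i^+=\max\{0,c_i\}$ for $i\in\mathcal I$. Let $h(x)=\|c^+(x)\|$, in an arbitrary norm, and write $f^k=f(x^k)$ and $h^k=h(x^k)$. In the space of the variables we use the Euclidean norm. The polyhedron

$$\mathcal L(x)=\{x+d \mid Jc_{\mathcal E}(x)d=0,\ \ c_{\mathcal I}(x)+Jc_{\mathcal I}(x)d\le c^+_{\mathcal I}(x)\}$$

contains $x$, and $\mathcal P_{\mathcal L(x)}$ is the orthogonal projection onto it. As in [3], a feasible point $\bar x$ is *stationary* if

$$\liminf_{x\to\bar x}\chi(x)=0,\qquad\text{where}\quad \chi(x)=\|\mathcal P_{\mathcal L(x)}(x-\nabla f(x))-x\|. \tag{2}$$

This is a condition of approximate gradient projection type [10]. We allow $x=\bar x$ in the lower limit; Remark 3.6 shows that excluding it makes no difference.

Fix $\alpha\in(0,1)$. The region forbidden by the iterate $x^i$ is

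$$\mathcal R_i=\{x\mid f(x)\ge f^i-\alpha h^i\ \text{ and }\ h(x)\ge(1-\alpha)h^i\} \tag{3}$$

for the *flat filter*, and

$$\mathcal R_i=\{x\mid f(x)+\alpha h(x)\ge f^i\ \text{ and }\ h(x)\ge(1-\alpha)h^i\} \tag{4}$$

for the *slanting filter*. Both rules have two immediate properties.

**P1** If $x\notin\mathcal R_i$, $f(y)\le f(x)$ and $h(y)\le h(x)$, then $y\notin\mathcal R_i$.

**P2** If $h^i\le t$, $h(y)\le t$ and $f(y)<f^i-\alpha t$, then $y\notin\mathcal R_i$.

Iteration $k$ first produces a restored point $z^k$ and then runs internal iterations $j=0,1,\dots$. We omit the index $k$ from internal quantities. Internal iteration $j$ has a trust-region radius $\Delta_j$, an accuracy radius $\delta_j$, and a model

$$m_j(z^k+d)=f(z^k)+g_j^Td+\tfrac12 d^TB_jd,$$

with $B_j$ symmetric. Our last hypothesis concerns these models.

**H3** *There are $\gamma,\sigma>0$, independent of $k$ and $j$, with $\|B_j\|\le\gamma$ and $\|g_j-\nabla f(z^k)\|\le\sigma\delta_j$.*

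Hypotheses H1–H3 are Assumptions A1, A2 and A4 of [3]. We do not need the other two assumptions made there, namely Lipschitz continuity of $\nabla f$ and the Mangasarian–Fromovitz condition.

Let $\pi_j=\|\mathcal P_{\mathcal L(z^k)}(z^k-g_j)-z^k\|$. For a point $y$, put $\mathrm{ared}=f(z^k)-f(y)$ and $\mathrm{pred}=m_j(z^k)-m_j(y)$. A *trial point* is any $y$ such that

$$y\in\mathcal L(z^k),\qquad \|y-z^k\|\le\Delta_j,\qquad \mathrm{pred}\ge\xi\pi_j\min\Big\{\frac{\pi_j}{1+\|B_j\|},\Delta_j\Big\}, \tag{5}$$

where $\xi>0$ is a fixed constant.

**Algorithm 1**

*Data:* $x^0\in\mathbb R^n$; $\alpha,\eta\in(0,1)$; $\varepsilon,\beta,\mu,\Delta_{\min}>0$; one of the rules (3), (4).

Set $\mathcal F_0=\emptyset$. For $k=0,1,\dots$, let $\widehat{\mathcal F}_k=\mathcal F_k\cup\mathcal R_k$ and perform these steps.

1. *Feasibility phase.* If $h^k=0$, take $z^k=x^k$. Otherwise find $z^k\notin\widehat{\mathcal F}_k$ with $h(z^k)<(1-\alpha)h^k$ and $\|z^k-x^k\|\le\beta h^k$, and stop if this fails.

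2. *Optimality phase.* Choose $\delta_0=\Delta_0\ge\Delta_{\min}$. For $j=0,1,\dots$, build $m_j$ and proceed as follows.

   - If $\delta_j>\mu\pi_j$, stop the algorithm when $\delta_j\le\varepsilon$ and $h(z^k)=0$. Otherwise set $\delta_{j+1}=\delta_j/2$ and choose $\Delta_{j+1}\in[\delta_{j+1},\Delta_j]$.
   - If $\delta_j\le\mu\pi_j$, compute a trial point $y$. When $y\notin\widehat{\mathcal F}_k$ and $\mathrm{ared}>\eta\,\mathrm{pred}$, *accept* it: set $x^{k+1}=y$ and go to step 3. Otherwise set $\delta_{j+1}=\delta_j/2$ and $\Delta_{j+1}=\Delta_j/2$.

3. *Filter update.* If $f^{k+1}<f^k$, set $\mathcal F_{k+1}=\mathcal F_k$. Otherwise set $\mathcal F_{k+1}=\widehat{\mathcal F}_k$.

Both updates of the radii preserve the inequality $\delta_j\le\Delta_j$.

## 3 Global convergence

Throughout this section H1–H3 hold and, as in the theorems of [3], the sequence $(x^k)$ is infinite. Either filter rule may be in use. The permanent filter entries are indexed by

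$$K=\{k\mid f^{k+1}\ge f^k\}.$$

Thus $\mathcal F_k$ is the union of the $\mathcal R_i$ with $i\in K$ and $i<k$, and

$$x^\ell\notin\mathcal R_i\qquad\text{whenever } i\in K \text{ and } \ell>i. \tag{6}$$

Since $\|z^k-x^k\|\le\beta h^k$, all the points $x^k$ and $z^k$ lie in one ball, on which $f$ is Lipschitz continuous. Accepted points have $\mathrm{ared}>0$. Hence there is a constant $\rho>0$ such that

$$f^{k+1}<f(z^k)\le f^k+\alpha\rho h^k\qquad\text{for all } k. \tag{7}$$

In particular, $h^i>0$ for $i\in K$. Define

$$s_k=\sup\{h^i\mid i\in K,\ i\ge k\},$$

with $s_k=0$ if the set is empty. This sequence is nonincreasing. The first lemma shows that it controls how far the objective can rise.

**Lemma 3.1** *We have $s_k\to0$. Moreover, $(f^k)$ converges to a limit $f^*$, and*

$$f^k\ge f^*-\rho s_k\qquad\text{for all } k. \tag{8}$$

*Proof.* If $s_k\not\to0$, then along some infinite subset of $K$ the pairs $(f^i,h^i)$ converge and the limit of $h^i$ is positive. For large indices $i<\ell$ in this subset, either rule gives $x^\ell\in\mathcal R_i$, contrary to (6). So $s_k\to0$.

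We claim that

$$f^\ell\le f^k+\rho s_k\qquad\text{for all } \ell>k. \tag{9}$$

We may assume that $f^\ell>f^k$. Let $i$ be the largest index with $k\le i<\ell$ and $f^i<f^\ell$. Then $f^i<f^\ell\le f^{i+1}$, so $i\in K$. Since $f^\ell>f^i$, (6) forces $h^\ell<(1-\alpha)h^i$. With (7), this yields

$$f^\ell+\rho h^\ell\le f^i+\alpha\rho h^i+(1-\alpha)\rho h^i=f^i+\rho h^i .$$

If $f^i>f^k$, repeat the argument with $i$ in place of $\ell$. The indices decrease, so we end at some $i\in K$ with $i\ge k$ and $f^i\le f^k$. Chaining the inequalities gives $f^\ell\le f^i+\rho h^i\le f^k+\rho s_k$, which is (9).

By (9), inequality (8) holds with $f^*=\limsup f^\ell$, which is finite by H1 and H2. Letting $k\to\infty$ in (8) gives $\liminf f^k\ge f^*$. □

For $t>0$, define

$$W(t)=\{y\in\mathbb R^n\mid f(y)<f^*-(\rho+1)t\ \text{ and }\ h(y)\le t\}.$$

The key observation is that, for suitable $t$, the permanent filter never reaches this set.

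**Lemma 3.2** *There are arbitrarily small $t>0$ such that $W(t)\cap\mathcal R_i=\emptyset$ for every $i\in K$.*

*Proof.* If $K$ is finite, take any $t>0$ with $t<(1-\alpha)h^i$ for all $i\in K$.

If $K$ is infinite, the numbers $s_k$ are positive and tend to zero. We show that $t=s_k$ works for every $k$. Since $h^i\to0$ along $K$, the supremum is attained: $t=h^\ell$ for some $\ell\in K$ with $\ell\ge k$. Let $y\in W(t)$.

For $i\in K$ with $i\ge k$ we have $h^i\le s_i\le t$, and (8) gives

$$f(y)<f^*-\rho t-t\le f^i-t .$$

So $y\notin\mathcal R_i$ by P2.

The case $i=\ell$ shows that $f(y)<f^\ell$, and we also have $h(y)\le t=h^\ell$. For $i\in K$ with $i<k$, (6) gives $x^\ell\notin\mathcal R_i$. So $y\notin\mathcal R_i$ by P1. □

We turn to the optimality phase. Near a nonstationary feasible point at level $f^*$, it descends well below that level, provided that $W(t)$ is not forbidden.

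**Lemma 3.3** *Let $\bar x$ be a nonstationary feasible point with $f(\bar x)=f^*$. For every sufficiently small $t>0$, and every $k$ such that*

$$\|x^k-\bar x\|\le t^2\qquad\text{and}\qquad W(t)\cap\mathcal F_k=\emptyset,$$

*we have $f^{k+1}<f^*-t$.*

*Proof.* By (2), there is $\kappa>0$ such that $\chi\ge\kappa$ on a neighborhood of $\bar x$. Put

$$p=\frac{\kappa}{1+\sigma\mu},\qquad r=\frac{(\rho+2)\,t}{\eta\xi p}.$$

Below, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$. They, and all smallness requirements on $t$, are uniform in $j$ and in the indices $k$ of the statement.

The function $h$ is locally Lipschitz and vanishes at $\bar x$. Hence $h^k=O(t^2)$, and $z=z^k$ satisfies $\|z-\bar x\|\le\beta h^k+t^2=O(t^2)$. Consequently,

$$h^k,\quad c^+(z),\quad f^k-f^*\quad\text{and}\quad f(z)-f^*\quad\text{are all } O(t^2). \tag{10}$$

Take $t$ so small that $\chi(z)\ge\kappa$ and $2r\le\min\{\Delta_{\min},\,\mu p,\,p/(1+\gamma)\}$. Projections are nonexpansive, so H3 gives $\pi_j\ge\kappa-\sigma\delta_j$. Therefore

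$$\delta_j>\mu\pi_j\ \Rightarrow\ \delta_j>\mu p,\qquad\text{and}\qquad \delta_j\le\mu\pi_j\ \Rightarrow\ \pi_j\ge p. \tag{11}$$

By (5) and (11), a trial point $y$ computed with $\Delta_j\ge r$ has $\mathrm{pred}\ge\xi pr=(\rho+2)t/\eta$. If it also satisfies $\mathrm{ared}>\eta\,\mathrm{pred}$, then (10) gives, for small $t$,

$$f(y)<f(z)-(\rho+2)t<f^*-(\rho+1)t. \tag{12}$$

It thus suffices to prove that $x^{k+1}$ is accepted at a radius of at least $r$.

*Every trial point $y=z+d$ computed with $r\le\Delta_j<2r$ is accepted.* Indeed, here $\|d\|$ and $\delta_j$ are $O(t)$, and the segment from $z$ to $y$ lies within $O(t)$ of $\bar x$. By continuity of the gradients at $\bar x$,

$$f(y)=f(z)+\nabla f(z)^Td+o(t),\qquad c_i(y)=c_i(z)+\nabla c_i(z)^Td+o(t).$$

The first expansion and H3 give

$$\mathrm{ared}-\mathrm{pred}=(g_j-\nabla f(z))^Td+\tfrac12d^TB_jd+o(t)=o(t).$$

As $\mathrm{pred}\ge(\rho+2)t/\eta$ and $\eta<1$, we get $\mathrm{ared}>\eta\,\mathrm{pred}$ for small $t$, and (12) holds. The second expansion and $y\in\mathcal L(z)$ give $|c_i^+(y)|\le|c_i^+(z)|+o(t)$ for all $i\in\mathcal E\cup\mathcal I$, so $h(y)=o(t)$ by (10). Thus $y\in W(t)$ for small $t$, and hence $y\notin\mathcal F_k$. By (10) and (12), for small $t$ we also have $h^k\le t$ and $f(y)<f^*-t<f^k-\alpha t$. So $y\notin\mathcal R_k$ by P2, and $y$ is accepted.

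*The radius never falls below $r$.* Otherwise, since $\Delta_0\ge\Delta_{\min}>r$, there is a $j$ with $\Delta_{j+1}<r\le\Delta_j$. Then

$$\delta_j=2\delta_{j+1}\le2\Delta_{j+1}<2r\le\mu p,$$

so $\delta_j\le\mu\pi_j$ by (11). Internal iteration $j$ therefore computed a trial point and rejected it. But then $\Delta_j=2\Delta_{j+1}\in[r,2r)$, which contradicts the previous paragraph. □

Stationarity now follows for both filters at once.

**Theorem 3.4** *Suppose that Algorithm 1, with the flat or the slanting filter, generates an infinite sequence $(x^k)$ and that H1–H3 hold. Then $(f^k)$ converges, and every feasible accumulation point of $(x^k)$ is stationary.*

*Proof.* By Lemma 3.1, $f^k\to f^*$. Suppose that $\bar x$ is a nonstationary feasible accumulation point. Then $f(\bar x)=f^*$. Fix a value $t$ given by Lemma 3.2 that is small enough for Lemma 3.3. We have $W(t)\cap\mathcal F_k=\emptyset$ for all $k$, and $\|x^k-\bar x\|\le t^2$ for infinitely many $k$. Hence $f^{k+1}<f^*-t$ infinitely often, a contradiction. □

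Only feasibility remains, and it is the one place where the two rules are treated separately. The next theorem contains Theorems 3.11 and 3.12 of [3].

**Theorem 3.5** *Suppose that Algorithm 1 generates an infinite sequence $(x^k)$ and that H1–H3 hold.*

*(i) With either filter, $(x^k)$ has a stationary accumulation point.*

*(ii) With the slanting filter, every accumulation point of $(x^k)$ is stationary.*

*Proof.* We use $x^{k+1}\notin\mathcal R_k$ and $f^k-f^{k+1}\to0$.

For the flat filter, each $k$ satisfies $\alpha h^k<f^k-f^{k+1}$ or $h^{k+1}<(1-\alpha)h^k$. If $\liminf h^k>0$, the first alternative fails for all large $k$, and the second then gives $h^k\to0$, a contradiction. So $\liminf h^k=0$. By H2 there is a feasible accumulation point, and it is stationary by Theorem 3.4.

For the slanting filter, each $k$ satisfies $\alpha h^{k+1}<f^k-f^{k+1}$ or $h^{k+1}<(1-\alpha)h^k$. In both cases,

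$$h^{k+1}\le(1-\alpha)h^k+\frac{|f^k-f^{k+1}|}{\alpha}.$$

Since $(h^k)$ is bounded, taking upper limits gives $h^k\to0$. Accumulation points exist by H2. All of them are feasible, and hence stationary by Theorem 3.4. □

**Remark 3.6** Excluding $x=\bar x$ from the lower limit in (2) gives the same notion of stationarity, because $\chi(\bar x)=0$ implies $\chi(x)\to0$ as $x\to\bar x$. To see this, let $d(x)=\mathcal P_{\mathcal L(x)}(x-\nabla f(x))-x$. As $x\in\mathcal L(x)$, the projection inequality gives $\|d(x)\|^2\le-\nabla f(x)^Td(x)$, so $d(x)$ is bounded near $\bar x$. Any accumulation point $\bar d$ of $d(x)$ as $x\to\bar x$ satisfies $\bar x+\bar d\in\mathcal L(\bar x)$ and $\|\bar d\|^2\le-\nabla f(\bar x)^T\bar d$. If $\chi(\bar x)=0$, the projection inequality at $\bar x$ makes the right-hand side nonpositive. Thus $\bar d=0$.

## 4 Conclusions

For infinite runs satisfying H1–H3, the convergence theorems of [3] follow from three facts: the objective values converge, the permanent filter leaves some sets $W(t)$ free with $t$ arbitrarily small, and a nonstationary feasible accumulation point would then force values below $f^*-t$ infinitely often. For the flat filter the argument gives more than [3, Theorem 3.11], since it covers every feasible accumulation point.

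Working at one fixed scale also removes the need for the estimate $|h(z+d)-h(z)|\le C\|d\|^2$ for $z+d\in\mathcal L(z)$, which is quoted as Lemma 3.3 in [3]. That estimate requires more than continuously differentiable constraints. For the single equality constraint $c(x)=x_2-|x_1|^{3/2}$, with $h=|c|$, $z=0$ and $d=(s,0)$, one has $h(z+d)-h(z)=|s|^{3/2}$. The proof above uses only first-order expansions, so it applies to $C^1$ constraints and to any norm in the definition of $h$.
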